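# Escaping Saddle Points via Moment-Matched Perturbations: A Sharp Escape Exponent and a $d^{5/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed gradient descent leaves a saddle point by adding a vector drawn uniformly from a ball in $\mathbb R^d$. We ask how many moments of this distribution the escape depends on. Let the radius be $r\sqrt{\epsilon/\rho}$, where $\epsilon$ is the gradient tolerance and $\rho$ the Lipschitz constant of the Hessian. Allow any law on the ball whose moments agree with the uniform ones up to degree $k\ge d$. For episodes of logarithmic length and $r\le1/\mathrm{polylog}(d)$, we prove that the worst-case probability of escaping in one episode lies between $e^{-C(1+m)}$ and $3e^{-cm}$, where $m=r^2d^5/k^4$. Thus, when $r\gg d^{-1/2}$, matching $\Theta(\sqrt r\,d^{5/4})$ moments is necessary and sufficient to guarantee a constant escape probability. When $r\le10^{-3}d^{-1/2}$, four moments suffice. At the curvature-calibrated radius $r=1/8$, a law with $d$ correct moments can be trapped for $e^{\Omega(d)}$ episodes, and $0.49d$-wise independent signs can be trapped forever.

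## 1 Introduction

The usual explanation of saddle escape is one-dimensional. A random perturbation has some component along a direction of negative curvature, and gradient descent amplifies that component. Alpay and Alakkad [1] build their analysis of Perturbed Saddle-escape Descent (PSD) on this explanation. They use the large radius $\frac18\sqrt{\epsilon/\rho}$, and the law of the perturbation enters only through its support and its second and fourth moments [1, Lemma 7.1].

On a quadratic, such low moments are enough. On a general objective the set of perturbations that fail to escape is curved, and it can bend toward the support of the law. We determine how many moments are needed to prevent this.

### 1.1 Our Contributions

- **A sharp escape exponent:** We determine, up to absolute constants, the exponent of the worst-case escape probability as a function of the dimension, the radius and the number of matched moments.
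- **A guarantee from moments alone:** The positive result needs no density, symmetry or spectral gap. Above the threshold it gives $O(\ell\Delta_f\epsilon^{-2}\log^5(d/r))$ gradient steps in expectation.
- **Matching traps:** Below the threshold, we construct objectives on which PSD keeps returning to one saddle. They cover the parameters of [1], so the escape lemma there [1, Lemma 3.3] cannot be deduced from the moment information used in its proof.
- **Limited independence:** Sign perturbations can fail with probability one even when any $0.49d$ of their coordinates are independent.

### 1.2 Related Work

**Uniform and Gaussian perturbations.** Following Ge et al. [2], Jin et al. [3, 4] proved escape with polylogarithmic dependence on $d$. We borrow their comparison of two trajectories and their "improve or localize" argument. Zhang and Li [5] reduced the logarithmic factors with a modified method, and Ma et al. [6] studied arbitrarily small radii. These analyses use the exact perturbation law. Remark 15 in the arXiv version of [4] names light tails and variance in every direction as the key properties, for a method that perturbs at every step. For the episodic method, our results show that these properties are insufficient at large radii.

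**Moment conditions.** The closest earlier result is that of Daneshmand et al. [7], who assume a lower bound on the second moment along the most negative eigenvector. For isotropic noise that moment is of order $1/d$. Their radius is then polynomially small in $d$, and their complexity bound is polynomial in $d$. We know of no earlier threshold on the number of moments.

**Designs and cubature.** Moment-matching point sets on the sphere are the designs of Delsarte, Goethals and Seidel [8]. Bondarenko, Radchenko and Viazovska [9] constructed well-separated designs, with dimension-dependent constants. We need weighted designs with separated projections and absolute constants, and we prove this as an auxiliary lemma. The passage from sampling inequalities to positive weights follows Mhaskar, Narcowich and Ward [10]; see also [11] for random nodes. We also use the classical Jackson kernel and the Lyapunov–Perron method.

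## 2 Mathematical Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put $\Delta_f=f(x_0)-\inf f$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a sufficiently large absolute constant.

Let $\sigma$ be the uniform law on the sphere $\mathbb S^{d+1}\subset\mathbb R^{d+2}$. Its projection to the first $d$ coordinates is uniform on the unit ball. A single coordinate $U$ satisfies

$$\mathbb E U^{2q}=\frac{(2q-1)!!}{(d+2)(d+4)\cdots(d+2q)}\le\Big(\frac qd\Big)^q,\qquad \mathbb EU^{2q}\ge\Big(\frac q{9d}\Big)^q\ \text{ if }q\le d. \tag{2.1}$$

### 2.2 Regularity Assumptions

**Assumption 2.1.** The function $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\{f\le f(x_0)\}$ is bounded.

With $\gamma=\sqrt{\rho\epsilon}$, replace $f$ by $\rho^2\gamma^{-3}f(\gamma x/\rho)$. We may then take $\epsilon=\rho=\gamma=1$, and we do so from now on. Lengths are measured in units of $\sqrt{\epsilon/\rho}$. The symbols $\ell$ and $\ell\Delta_f$ stand for the original $\ell/\gamma$ and $\ell\Delta_f/\epsilon^2$.

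### 2.3 Optimality and Moment Conditions

**Definition 2.2.** A point with $|\nabla f(x)|\le1$ is an approximate *second-order stationary point* (SOSP) if $\lambda_{\min}(\nabla^2f(x))\ge-1$. Otherwise it is a *saddle*.

**Definition 2.3.** A *$k$-design* is a probability law on the closed unit ball of $\mathbb R^d$ that gives every polynomial of degree at most $k$ the same expectation as the uniform law does.

## 3 The PSD Algorithm with a General Perturbation Law

**Algorithm 1.** The inputs are $x_0$, a law $\mu$, a radius $r$ and an episode length $T$. Set $\eta=1/(2\ell)$ and $x=x_0$, and repeat:

1. If $|\nabla f(x)|>1$, set $x\leftarrow x-\eta\nabla f(x)$.
2. Otherwise, if $x$ is an SOSP, return it.
3. Otherwise run an *episode*. Draw a fresh $X\sim\mu$, set $y_0=x+rX$, iterate $y_{t+1}=y_t-\eta\nabla f(y_t)$, and set $x\leftarrow y_T$.

Write $L=\eta T$. The algorithm of [1] has uniform $\mu$, $r=1/8$ and $L\ge4\log(16d)$. We treat the SOSP test as exact and count only gradient steps.

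### 3.1 Main Theoretical Result

**Theorem 3.1 (Sharp escape exponent).** *Let $0<r\le1/8$ and $k\ge1$, and put*

$$m=r^2d\,\min\{1,(d/k)^4\},\qquad \mathcal F=10^{-4}L^{-4}.$$

**(a) Escape.** *Suppose that*

$$L\ge5\log(d/r),\qquad r\le\mathcal F,\qquad k\ge4\lceil10^6r^2d\rceil. \tag{3.1}$$

*For every $k$-design, every $f$ satisfying Assumption 2.1 and every saddle $x$, an episode satisfies*

$$\mathbb P\big(f(y_T)\le f(x)-\mathcal F\big)\ge e^{-C(1+m)}.$$

**(b) Complexity.** *If in addition $m\le1$ and $r\le cL^{-4}$, Algorithm 1 returns an SOSP after at most $C\ell\Delta_fL^5$ gradient steps in expectation.*

**(c) Trapping.** *Suppose only that $\ell\ge3$ and $L\ge\log d$. There are a $k$-design and a function $f$ satisfying Assumption 2.1, with $\Delta_f\le C$ and a saddle at $x_0=0$, such that the following holds for every $n\ge1$. With probability at least $1-3ne^{-cm}$, each of the first $n$ episodes ends at a saddle of value at least $f(x_0)$.*

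The last condition in (3.1) follows from the others when $k\ge d$. It holds with $k=4$ when $r\le10^{-3}d^{-1/2}$.

For $r>d^{-1/2}$, the condition $m\le1$ reads $k\ge\sqrt r\,d^{5/4}$. For example, take $L\asymp\log d$ and $r\asymp\log^{-4}d$ satisfying the hypotheses. The threshold is then $d^{5/4}/\log^2d$. With only $d^{5/4-a}$ moments, where $0<a\le1/4$, the algorithm can be trapped for $\exp(\Omega(d^{4a}/\log^8d))$ episodes.

*Proof.* We combine the four lemmas stated below.

1. **Escape.** Part (a) follows from Lemmas 3.2 and 3.3.

2. **Total complexity.** If $m\le1$, the probability in (a) is at least a constant $p_0$. By Lemma 3.2, an episode lowers $f$ in conditional expectation by at least $p_0\mathcal F-r\ge p_0\mathcal F/2$. It costs $T=2\ell L$ steps. A descent step lowers $f$ by at least $3/(8\ell)$. Each pass through the loop therefore lowers $f$ in conditional expectation by at least $c/(\ell L^5)$ times its cost. Summing over passes gives (b).

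3. **Choice of design.** The probability bound in (c) is vacuous if $cm<1$, so assume $q=\lfloor cm\rfloor\ge1$. Then $k'=\max(k,d)\le d^{5/4}$. Take the measure of Lemma 3.5 with degree $k'$ and $\theta=10^{-3}d/k'$, and let $\mu$ be its projection to $\mathbb R^d$. The quantity $\Lambda=1-|b|^2$ is a sum of three squared coordinates, and $2q\le k'$. By (2.1) and Minkowski's inequality, $\mathbb E\Lambda^q\le(3q/d)^q$. Hence
$$\mathbb P(\Lambda>9q/d)\le3^{-q}\le3e^{-cm}.$$

4. **Trapping.** If $c$ is small enough, every atom with $\Lambda\le9q/d$ has $|b|\ge3/4$ and
$$|a|\le3\sqrt{cm/d}=3\sqrt c\,r(d/k')^2\le c_0r\theta^2.$$
Also $L\ge\log d\ge\log(40/\theta)$. Apply Lemma 3.4 to these atoms and take a union bound over $n$ episodes. ∎

For the next two lemmas, assume (3.1) and fix a saddle $x$. Let $y_t(v)$ be the gradient descent trajectory from $x+v$, and set $R=L^{-3/2}/12$. Call $v$ *stuck* if $|v|\le r$ and $|y_t(v)-x|\le R/2$ for all $t\le T$.

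**Lemma 3.2 (Leaving implies decrease).** *If $|v|\le r$, then $f(y_T(v))\le f(x)+r$. If moreover $v$ is not stuck, then $f(y_T(v))\le f(x)-\mathcal F$.*

**Lemma 3.3 (Designs leave).** *If the law of $X$ is a $k$-design, then $\mathbb P(rX\text{ is not stuck})\ge e^{-C(1+m)}$.*

**Lemma 3.4 (A stable manifold through separated points).** *There is an absolute $c_0>0$ with the following property. Let $\ell\ge3$, $r\le1/8$, $0<\theta\le1$ and $L\ge\log(40/\theta)$. Let $(a_j,b_j)\in\mathbb R\times\mathbb R^{d-1}$ be finitely many points of the unit ball. Suppose that $|a_j|\le c_0r\theta^2$ and $|b_j|\ge3/4$, and that the directions $b_j/|b_j|$ are pairwise at least $\theta$ apart.*

*Then there are an $f$ satisfying Assumption 2.1 with $x_0=0$ and $\Delta_f\le C$, and a set $\mathcal S\ni0$ of saddles on which $f\ge f(0)$, such that every episode from $\mathcal S$ with $X=(a_j,b_j)$ ends in $\mathcal S$.*

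**Lemma 3.5 (Designs with separated directions).** *For $d\le k\le d^2$, some finitely supported probability measure on $\mathbb S^{d+1}$ has the moments of $\sigma$ up to degree $k$ and the following property. Its atoms $(a,b,b')\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^2$ have $b\ne0$, and their directions $b/|b|$ are pairwise at least $10^{-3}d/k$ apart.*

The proofs are in Appendix A.

## 4 Algorithm Variant: Sign Perturbations

**Proposition 4.1 (Limited independence can fail forever).** *For each $a\in(0,1/2)$ there is $K$ with the following property. Let $d,L\ge K$, $\ell\ge3$ and $K/\sqrt d\le r\le1/8$. Then there are a $\lfloor(\frac12-a)d\rfloor$-wise independent law on $\{\pm d^{-1/2}\}^d$ with unbiased coordinates, and an $f$ satisfying Assumption 2.1, on which Algorithm 1 never terminates.*

*Proof.* Let $H_2$ be the binary entropy. Choose $\tau\in(0,1/2)$ with $H_2(\frac12-a)<1-H_2(\tau)$, and fix a rate strictly between these two numbers. By the Gilbert–Varshamov union bound, for large $d$ some binary linear code of this rate has distance at least $\tau d$ and dual distance greater than $(\frac12-a)d$. A uniform codeword, written in signs, has the stated independence.

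After deletion of the first coordinate and normalization, distinct codewords are at least $\theta=\sqrt\tau$ apart. The first coordinate has size $d^{-1/2}\le r/K\le c_0r\theta^2$ for large $K$. Lemma 3.4 therefore applies to the whole support. ∎

## 5 The Moment Condition and Its Role

High moments imply that a small, well-spread displacement turns the design into an exactly uniform law.

**Lemma 5.1 (Exact smoothing).** *Let the law of $X$ be a $k$-design with $k\ge10d$. Then $X$ can be coupled with a vector $Z$, uniform on a centered ball of fixed radius in $[1,2]$, as follows. For $1\le p\le d/4$ and every matrix $A$ with $d$ columns, possibly depending on $X$,*

$$\mathbb P\Big(|A(Z-X)|>C\,\frac dk\cdot\frac{\|A\|_F+\sqrt p\,\|A\|}{\sqrt d}\ \Big|\ X\Big)\le e^{-p}.$$

The proof is in Appendix A.5.

**Remark 5.2 (Heuristic for the exponent).** At radius $r$, the displacement has length about $rd/k$. Its first-order effect on the unstable coordinate is small because it is spread over all directions. Its second-order effect can be $(rd/k)^2$. The unstable coordinate itself has standard deviation about $r/\sqrt d$. The squared ratio of these two quantities is $r^2d^5/k^4$.

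## 6 Per-Episode Success and Anti-Concentration

We extend the calculation in [1, Lemma 7.1] to subspaces and to higher moments.

**Lemma 6.1.** *(i) If the law of $X$ is a $4$-design, $\Pi$ is an orthogonal projector of rank $j$ and $v\in\mathbb R^d$, then*

$$\mathbb P\Big(|\Pi(X-v)|^2\ge\frac j{2(d+2)}\Big)\ge\frac1{12}.$$

*(ii) If the law of $X$ is a $4q$-design with $1\le q\le d$, then for every unit vector $u$ and every $a\in\mathbb R$,*

$$\mathbb P\big(|\langle u,X\rangle-a|>\tfrac15\sqrt{q/d}\big)\ge e^{-9q}.$$

*Proof.* The Paley–Zygmund inequality says that $\mathbb P(W\ge\mathbb EW/2)\ge(\mathbb EW)^2/(4\mathbb EW^2)$ for $W\ge0$. Put $V=\langle u,X\rangle-a$.

(i) Expanding gives $\mathbb EV^4\le3(\mathbb EV^2)^2$ and $\mathbb EV^2\ge1/(d+2)$. The variable $W=|\Pi(X-v)|^2$ is a sum of $j$ such squares. Minkowski's inequality gives $\mathbb EW^2\le3(\mathbb EW)^2$, and the claim follows.

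(ii) Odd moments of $U$ vanish, so (2.1) gives $\|V\|_{L^{2q}}\ge\max(|a|,\frac13\sqrt{q/d})$. It also gives $\|V\|_{L^{4q}}\le|a|+\sqrt{2q/d}\le6\|V\|_{L^{2q}}$. Take $W=V^{2q}$, and use $\frac146^{-4q}\ge e^{-9q}$ and $3\sqrt2<5$. ∎

## 7 Failure Modes and Mitigations

A law with few correct moments can always be used at a smaller radius. Four moments and $r\asymp d^{-1/2}$ already give the complexity in Theorem 3.1(b). By part (c), this order of radius is optimal for a constant escape probability, even with $d$ moments.

| Perturbation law | Radius | Worst-case escape probability per episode |
|---|---|---|
| $4$ moments | $r\le10^{-3}d^{-1/2}$ | $\Omega(1)$ |
| $d$ moments | $d^{-1/2}\ll r\le\mathcal F$ | $e^{-\Theta(r^2d)}$ |
| $k$ moments, $d\le k\ll\sqrt r\,d^{5/4}$ | same | $e^{-\Theta(r^2d^5/k^4)}$ |
| $k\ge\sqrt r\,d^{5/4}$ moments | same | $\Omega(1)$ |
| $0.49d$-wise independent signs | $Cd^{-1/2}\le r\le1/8$ | $0$ |

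**Remark 7.1 (Scope).** The trapping results include $r=1/8$. The positive results need a radius smaller by a polylogarithmic factor, and we make no claim about the uniform law at $r=1/8$. The power $L^5$ is not optimized; for the uniform law, [3] obtains a fourth power of a logarithm.

## Appendix A: Detailed Proofs

In A.1 and A.2, translate so that $x=0$ and $f(0)=0$. The existence of a saddle forces $\ell>1$, so $\eta<1/2$. We also have $L\ge1$, $LR\le1/12$ and $2r\le R$.

### A.1 Proof of Lemma 3.2 (Leaving Implies Decrease)

Put $f_t=f(y_t)$. The descent lemma gives $\eta|\nabla f(y_t)|^2\le2(f_t-f_{t+1})$. The trapezoid rule and the Lipschitz Hessian give

$$f(y)\le\tfrac12\langle\nabla f(0)+\nabla f(y),y\rangle+|y|^3/12.$$

If $|y_t|\le r$, it follows that $\langle\nabla f(y_t),y_t\rangle\ge2f_t-7r/6$. Therefore

$$|y_{t+1}|^2\le|y_t|^2-2\eta\,(f_t+f_{t+1}-7r/6). \tag{A.1}$$

As long as $f_{t+1}>r$, each step lowers $|y_t|^2$ by at least $\eta r$. Since $\eta T>r$, there is a first time $s\le T$ with $f_s\le r$, and $|y_t|\le r$ for $t<s$. This proves the first claim.

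Suppose that $f_T>-\mathcal F$. Then $|y_s|^2\le r^2+r/6+\mathcal F\le3\mathcal F$, by (A.1) if $s\ge1$ and trivially if $s=0$. For $s\le t\le T$, Cauchy–Schwarz gives

$$|y_t-y_s|^2\le2L(f_s-f_T)\le4L\mathcal F.$$

Hence $|y_t|\le4\sqrt{L\mathcal F}\le R/2$ for all $t\le T$, so $v$ is stuck. ∎

### A.2 Proof of Lemma 3.3 (Designs Leave)

Let $B=I-\eta\nabla^2f(0)$. Its eigenvalues $\beta_i$ lie in $[1/2,3/2]$, and the largest one satisfies $\beta\ge1+\eta$. With $\alpha=1+\eta/4$,

$$\eta\sum_{s\ge0}\beta^{-1-s}\le1,\qquad\eta\sum_{s\ge0}\alpha^{2s}\beta^{-1-s}\le3,\qquad\alpha^{-T}\le e^{-L/5}\le r/d. \tag{A.2}$$

Call $v$ *$n$-confined* if $|y_t(v)|\le R$ for $t\le n$.

**Linear estimates.** Let $n\le T$. Suppose that $w_{t+1}=(B+\eta E_t)w_t$ with $\|E_t\|\le R$ for $t<n$. The difference of two $n$-confined trajectories has this form. For $a\ge1$, let $P_a$ project onto the eigenvectors of $B$ with eigenvalue at least $a$. Then

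$$\max_{t\le n}a^{-t}|w_t|\le2\big(|(I-P_a)w_0|+a^{-n}|w_n|\big), \tag{A.3}$$

$$|P_aw_0|\le a^{-n}|w_n|+LR\max_{t\le n}a^{-t}|w_t|. \tag{A.4}$$

To see this, solve for one component forward in time and for the other backward:

$$(I-P_a)w_t=B^t(I-P_a)w_0+\eta\sum_{s<t}B^{t-1-s}(I-P_a)E_sw_s,$$

$$P_aw_t=B^{t-n}P_aw_n-\eta\sum_{t\le s<n}B^{t-1-s}P_aE_sw_s.$$

After multiplication by $a^{-t}$, the two sums together have norm at most $LR\max_sa^{-s}|w_s|$. Both estimates follow.

Any product $J$ of $j\le T$ factors $B+\eta E_t$ satisfies

$$\beta^j/2\le\|J\|\le2\beta^j,\qquad\|J\|_F\le2\|B^j\|_F. \tag{A.5}$$

The first bounds follow from $\|J-B^j\|\le(e^{LR}-1)\beta^j$. For the last, write each factor as $B(I+\eta B^{-1}E_t)$. Hölder's inequality for Schatten norms, with exponent $2j$ on each copy of $B$, gives $\|J\|_F\le(1+2\eta R)^j\|B^j\|_F$.

**Second-order estimates.** Let $v$ be stuck, and let $J_t$ be the Jacobian of $y_t$ at $v$. For any $h$, put $w_t=y_t(v+h)-y_t(v)$. The Taylor remainder of the gradient at step $s$ has norm at most $|w_s|^2/2$. Thus (A.5) gives

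$$|w_t-J_th|\le\eta\sum_{s<t}\beta^{t-1-s}|w_s|^2. \tag{A.6}$$

For $n\le T$, put $Q=\eta\sum_{s<n}\beta^{n-1-s}|J_sh|^2$. We claim that

$$Q\le\tfrac1{16}\quad\Longrightarrow\quad\max_{t\le n}|w_t|\le2|h|+2|J_nh|+4Q. \tag{A.7}$$

Let $u_t=\eta\sum_{s<t}\beta^{n-1-s}|w_s|^2$, so that $|w_t|\le|J_th|+\beta^{t-n}u_t$. Squaring and summing gives $u_t\le2Q+2\max_{s<t}u_s^2$, by (A.2). Induction yields $u_t\le4Q$. Finally, (A.3) with $a=1$ bounds $|J_th|$ by $2|h|+2|J_nh|$. This proves (A.7).

**A bound for all $k$ allowed by (3.1).** We may assume that a stuck point $v$ exists. If $v+h$ is also stuck, then $|h|\le2r$ and $|w_T|\le R$. By (A.2) and (A.3),

$$|w_t|\le5r\alpha^t\qquad(t\le T). \tag{A.8}$$

Now (A.6) gives $|J_Th|\le R+75r^2\beta^T$. Let $u$ be a top right singular vector of $J_T$. By (A.5),

$$|\langle u,h\rangle|\le2R\beta^{-T}+150r^2\le200r^2,$$

where we used $\beta^{-T}\le\alpha^{-2T}\le r^2$. So all stuck points lie in one slab of half-width $200r^2$.

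Lemma 6.1(ii), with $q=\lceil10^6r^2d\rceil$, shows that $rX$ misses this slab with probability at least $e^{-9q}$. This proves the lemma for $k\le C_2d$, where $C_2$ is any fixed constant.

**The case $k>C_2d$.** Put

$$\theta=d/k,\qquad q=\lceil C_1(1+m)\rceil,\qquad p=12q.$$

We choose $C_1$ large and then $C_2$ large. Since $m\le\theta^4d$, we have $p\le d/4$ for large $d$. It suffices to contradict the assumption

$$\mathbb P(rX\text{ is not stuck})\le e^{-p}. \tag{A.9}$$

Let $Y=rZ$, with $Z$ from Lemma 5.1. Put $N_t=\|B^t\|_F/\sqrt d$.

*Step 1: Few directions are unstable.* By (A.4) and (A.8), any two stuck points satisfy $|P_\alpha(v-v')|\le6LRr$. Fix a stuck $v'$. Since $e^{-p}<1/12$, Lemma 6.1(i) and (A.9) give

$$\operatorname{rank}P_\alpha\le72(d+2)L^2R^2\le d/L.$$

It follows that, for $n\le T$,

$$\eta\sum_{s<n}\beta^{n-1-s}N_s^2\le4\beta^n+LN_n^2. \tag{A.10}$$

Indeed, eigenvalues below $\alpha$ contribute at most $3\beta^n$, by (A.2). For the others, use $\beta^{n-s}\beta_i^{2s}\le\beta^n+\beta_i^{2n}$ and the rank bound.

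*Step 2: Confinement of the uniform law bounds $N_n$.* Suppose that $1\le n\le T$ and $\beta^n\le e^L$. We show that

$$\mathbb P(Y\text{ is }n\text{-confined})\ge47/48\quad\Longrightarrow\quad rN_n\le52R. \tag{A.11}$$

For $j\ge0$, let $\Pi_j$ project onto the eigenvectors with $\beta_i^n\in[2^j,2^{j+1})$, and let $d_j$ be its rank. At most $2L$ of these projectors are nonzero. The reflection $Y^j=Y-2\Pi_jY$ has the same law as $Y$.

If both points are $n$-confined, let $w_t$ be the difference of their trajectories. Expanding the recursion forward and using (A.3) with $a=2^{(j+1)/n}$ gives

$$|\Pi_jw_n-B^nw_0|\le2LR\,(2^{j+1}|w_0|+2R).$$

Since $w_0=2\Pi_jY$ and $|B^nw_0|\ge2^j|w_0|$, we obtain

$$2^j|\Pi_jY|\le|\Pi_jy_n(Y)|+|\Pi_jy_n(Y^j)|+4LR^2.$$

By Lemma 6.1(i), with probability at least $\frac1{12}-\frac2{48}=\frac1{24}$, both points are $n$-confined and $|\Pi_jY|^2\ge r^2d_j/(2(d+2))$. Squaring and taking expectations gives

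$$\frac{r^24^jd_j}{48(d+2)}\le6\,\mathbb E\big[|\Pi_jy_n(Y)|^2\,\mathbf 1_{\{Y\text{ is }n\text{-confined}\}}\big]+48L^2R^4.$$

The right-hand sides sum to at most $6R^2+96L^3R^4\le7R^2$. Since $N_n^2\le1+4\sum_j4^jd_j/d$, we get $r^2N_n^2\le r^2+2688R^2$. This proves (A.11).

*Step 3: Confinement passes from the design to the uniform law.* Put $b=r\sqrt{q/d}$, and let $n_*$ be the first $n$ with $b\beta^n\ge10R$. By (A.2), $1\le n_*\le T$. For $n\le n_*$ we have $b\beta^n\le15R$, and hence $\beta^n\le d/r\le e^L$.

We prove by induction on $n\le n_*$ that

$$rN_n\le52R\qquad\text{and}\qquad\mathbb P(Y\text{ is }n\text{-confined})\ge1-4e^{-p}. \tag{A.12}$$

Both statements hold at $n=0$. If they hold at $n-1$, then $rN_n\le78R$.

Condition on a value of $X$ for which $v=rX$ is stuck, and put $h=Y-v$. In (A.7) we have $Q=|M^{1/2}h|^2$, where

$$M=\eta\sum_{s<n}\beta^{n-1-s}J_s^\top J_s,\qquad\operatorname{tr}M\le4d\,(4\beta^n+LN_n^2),\qquad\|M\|\le4\beta^{2n}.$$

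These bounds follow from (A.2), (A.5) and (A.10). Apply Lemma 5.1 to the three matrices $I$, $J_n$ and $M^{1/2}$. With conditional probability at least $1-3e^{-p}$,

$$|h|\le C\theta r,\qquad|J_nh|\le C\theta(rN_n+b\beta^n)\le C\theta R,$$

$$Q\le C\theta^2\big(r^2\beta^n+Lr^2N_n^2+b^2\beta^{2n}\big)\le CR\big(\sqrt{m/q}+\theta^2\big).$$

The last inequality uses the identity $\theta^2r^2=b\sqrt{m/q}$ and the bound $LR\le1$.

The constants here do not depend on $C_1$ or $C_2$. Choosing those two constants large makes $2|h|+2|J_nh|+4Q\le R/2$, and in particular $Q\le1/16$. By (A.7), $Y$ is then $n$-confined. Together with (A.9), this gives the second statement in (A.12). The first follows from (A.11).

*Step 4: Contradiction.* Let $u$ be a unit eigenvector for $\beta$, and put $Y'=Y-2\langle u,Y\rangle u$. If $Y$ and $Y'$ are both $n_*$-confined, then (A.3) with $a=\beta$ gives

$$2|\langle u,Y\rangle|\le4R\beta^{-n_*}\le2b/5.$$

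By (A.12), $\mathbb P(|\langle u,Y\rangle|>b/5)\le8e^{-12q}<e^{-9q}$. But $Y$ is uniform on a ball of radius at least $r$, so this contradicts Lemma 6.1(ii). ∎

### A.3 Proof of Lemma 3.4 (The Trap)

Write points as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Put $\delta=r\theta/10$, $e_j=b_j/|b_j|$ and $h_j=ra_j$. For small $c_0$ we have $|h_j|\le100c_0\delta^2\le\delta/2$. Fix three smooth functions:

- a coercive $V$ with $V(s)=-s^2$ on $[-1,1]$, $|V''|\le2$ and $|V'''|\le1/2$;
- a step $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$;
- a cutoff $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

Define

$$g(v)=2\zeta(v)+\frac{\zeta(v)-\zeta((1-\eta)v)}\eta,\qquad G(v)=\int_0^v\zeta g'.$$

Both vanish for $v\le1/4$. The quotient equals $v\int_0^1\zeta'(v-t\eta v)\,dt$. Thus $g$, $G$ and their first three derivatives are bounded on $[0,5]$, uniformly in $\eta$.

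For each $j$, write $v=\langle z,e_j\rangle/r$ and $z^\perp=z-rve_j$. Set

$$f_j(s,z)=\chi(s^2/\delta^2)\,\chi(|z^\perp|^2/\delta^2)\,\chi(v/5)\,\big[h_js\,g(v)-h_j^2G(v)\big],$$

$$f(s,z)=V(s)+\tfrac12|z|^2+\sum_jf_j(s,z).$$

**Regularity.** On the support of $f_j$, the direction $z/|z|$ is within $\delta/(r/4)=0.4\theta$ of $e_j$. The supports are therefore disjoint. Since $|s|\le\delta\le r$ there, the product rule gives, in operator norm,

$$\|D^if_j\|\le C|h_j|\delta^{1-i}\le100Cc_0\delta^{3-i}\le\tfrac12\qquad(0\le i\le3)$$

for small $c_0$. Hence $\|\nabla^2f\|\le3$ and $\|D^3f\|\le1$. Also $f$ is coercive, $f(0)=0$ and $\inf f\ge-C$.

**Dynamics.** Let $\mathcal S=\{(0,z):|z|\le\delta/2\}$. All the $f_j$ vanish near $\mathcal S$. Its points have $f\ge0$, gradient $(0,z)$ and Hessian $\operatorname{diag}(-2,I)$, so they are saddles.

After the perturbation $r(a_j,b_j)$, we have

$$s_0=h_j,\qquad v_0\in[1/2,2],\qquad|z_0^\perp|\le\delta/2,\qquad|z_0|\le2r.$$

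We claim that

$$z_t=(1-\eta)^tz_0,\qquad s_t=h_j\zeta(v_t).$$

This holds at $t=0$. Near any such point, the three cutoffs in $f_j$ equal $1$. The other $f_i$ vanish there, because the direction of $z_t$ is within $\theta/10$ of $e_j$. Consequently

$$\nabla_zf=z+\frac{h_j}r\big(s-h_j\zeta(v)\big)g'(v)e_j=z,\qquad\partial_sf=-2s+h_jg(v).$$

One step therefore sends $z$ to $(1-\eta)z$ and $s$ to $h_j\zeta((1-\eta)v)$, which proves the claim.

Finally, $|z_T|\le2re^{-L}\le\delta/2$. Thus $v_T<1/4$ and $s_T=0$, and the episode ends in $\mathcal S$. ∎

### A.4 Proof of Lemma 3.5 (Separated Directions)

We use the matrix Chernoff and Bernstein inequalities [12, Theorems 5.1.1 and 6.1.1]. Let $A_i$ be independent positive semidefinite $D\times D$ matrices with $\|A_i\|\le\kappa$, and put $\lambda=\|\sum\mathbb EA_i\|$. Then

$$\mathbb E\Big\|\sum A_i\Big\|\le2\lambda+\kappa\log D,\qquad\mathbb E\Big\|\sum(A_i-\mathbb EA_i)\Big\|\le\sqrt{2\kappa\lambda\log2D}+\kappa\log2D. \tag{A.13}$$

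Let $\mathcal P_k\subset L^2(\sigma)$ be the polynomials of degree at most $k$, and let $D_k$ be its dimension. Let $K^k_x\in\mathcal P_k$ represent evaluation at $x$. Rotation invariance gives $\|K_x^k\|_2^2=K^k_x(x)=D_k$.

Put $D=D_{2k}$. Since $D_k=\binom{k+d+1}{d+1}+\binom{k+d}{d+1}$, we have

$$\Gamma^2:=D/D_k\le2^{d+2},\qquad D\le2(3ek/d)^{d+1}.$$

On $\mathcal P_{2k}$, the rank-one operator $\Phi(x)=K_x^{2k}\otimes K_x^{2k}$ has norm $D$ and mean $I$.

**Step 1: Random points with deletion.** Draw $N=\lceil16^dD\log D\rceil$ independent points $x_i\sim\sigma$. Say that two points *conflict* if their directions $b/|b|$ are within $\theta=10^{-3}d/k$.

The probability $\omega$ of conflicting with a given point is the measure of a cap in $\mathbb S^{d-2}$, so $\omega\le\theta^{d-2}$. Since $k\le d^2$ and $48e\cdot10^{-3}<1/4$, we have $N\omega\le4^{-d}$ for large $d$.

Delete every point that has a conflict. Let $\nu$ put mass $1/N$ on each remaining point, and let $\mathsf G=\int\Phi\,d\nu$. By (A.13), the average of $\Phi$ over all $N$ points differs from $I$ by at most $C4^{-d}$ in expected norm.

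To bound the deleted part, color the points red or blue by fair coins. Let $\mathsf G'$ be the sum of $\Phi(x_i)/N$ over the red points that conflict with a blue point. Each deleted point is counted with probability at least $1/4$. The deleted part therefore has expected norm at most $4\mathbb E\|\mathsf G'\|$.

Given the colors and the blue points, $\mathsf G'$ is a sum of independent terms. Its conditional mean is at most $\sum_{j\text{ blue}}\Psi(x_j)$ in the semidefinite order, where

$$\Psi(x)=\int_{x'\text{ conflicts with }x}\Phi(x')\,d\sigma(x'),\qquad\|\Psi(x)\|\le\omega D,\qquad\mathbb E\Psi=\omega I.$$

Two applications of (A.13) give

$$\mathbb E\|\mathsf G'\|\le2(2N\omega+\omega D\log D)+\frac{D\log D}N\le7\cdot4^{-d}.$$

Hence some outcome has $\|\mathsf G-I\|\le C4^{-d}\le2^{-d-3}$. Fix such an outcome.

**Step 2: Positive weights.** Let $P\in\mathcal P_k$. The polynomial $PK_y^k$ lies in $\mathcal P_{2k}$, so

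$$D_kP(y)=\int P\,K_y^k\,K_y^{2k}\,d\sigma=\int P\,K_y^k\,(\mathsf G^{-1}K_y^{2k})\,d\nu. \tag{A.14}$$

The kernels $K^k_y(x)$, $K^{2k}_y(x)$ and $(\mathsf G^{-1}K_y^{2k})(x)$ are symmetric in $x$ and $y$. Integrating the first identity against $\nu$ gives

$$D_k\int P\,d\nu=\int P(x)\,\langle\mathsf GK_x^k,K_x^{2k}\rangle\,d\sigma(x).$$

Since $\langle K_x^k,K_x^{2k}\rangle=D_k$, it follows that

$$\Big|\int P\,d\nu-\int P\,d\sigma\Big|\le2^{-d-3}\,\Gamma\int|P|\,d\sigma.$$

Next take absolute values in the second identity of (A.14) and integrate over $y\sim\sigma$. Cauchy–Schwarz and $\|\mathsf G^{-1}\|\le2$ give $\int|P|\,d\sigma\le2\Gamma\int|P|\,d\nu$.

If $P\ge0$ on the remaining points, these two bounds imply

$$\int P\,d\sigma\ge(1-2^{-d-2}\Gamma^2)\int P\,d\nu\ge0.$$

By Farkas' lemma, integration against $\sigma$ on $\mathcal P_k$ is a nonnegative combination of evaluations at those points. Taking $P=1$ shows that the weights sum to one. ∎

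### A.5 Proof of Lemma 5.1 (Exact Smoothing)

We use two standard concentration bounds [13]. A $1$-Lipschitz function on $\mathbb S^d$ deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$. The same bound holds for a real variable with density $e^{-\varphi}$ on an interval, if $\varphi''\ge d$.

**The coupling.** Lift $X$ to $\tilde X=(X,\sqrt{1-|X|^2}\,\xi)\in\mathbb S^{d+1}$, where $\xi$ is independent and uniform on the unit circle. Averaging a polynomial of degree at most $k$ over $\xi$ gives a polynomial of degree at most $k$ in $X$. A uniform $X$ lifts to $\sigma$. Hence $\tilde X$ has the moments of $\sigma$ up to degree $k$.

Let $n=\lfloor k/d\rfloor\ge10$. The Jackson kernel

$$\mathcal K(\cos\vartheta)\ \propto\ \Big(\frac{\sin(n\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2d}$$

is a polynomial of degree $d(n-1)\le k$ in $\cos\vartheta$. Normalize it so that $y\mapsto\mathcal K(\langle\tilde X,y\rangle)$ is a probability density with respect to $\sigma$, and draw $\tilde Z$ from this density. The marginal density of $\tilde Z$ is $\mathbb E\mathcal K(\langle\tilde X,y\rangle)=1$, so $\tilde Z\sim\sigma$.

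Write $\tilde Z=\cos\vartheta\,\tilde X+\sin\vartheta\,W$. The angle $\vartheta$ is independent of $\tilde X$, and $W$ is a uniform unit vector orthogonal to $\tilde X$.

**Concentration of the angle.** The variable $\psi=n\vartheta/2$ has density proportional to $g^d$ on $(0,n\pi/2)$, where

$$g(\psi)=n^{-1}\sin^2\psi\,\cot(\psi/n).$$

We have $g\le1/\psi$ everywhere and $g\ge1/2$ on $[1,1.2]$. Thus $\mathbb P(\psi\ge\pi)\le e^{-d/3}$ for large $d$. On $(0,\pi)$, the inequality $n\sin(\psi/n)\ge\sin\psi$ gives

$$(\log g)''\le-\frac2{\sin^2\psi}+\frac1{n^2\sin^2(\psi/n)}\le-1.$$

Put $\vartheta_0=\mathbb E[\vartheta\mid\psi<\pi]$, so that $\vartheta_0\le\pi/5$. Except with probability $\frac23e^{-p}$,

$$\vartheta\le2\pi/n,\qquad|\vartheta-\vartheta_0|\le Cn^{-1}\sqrt{p/d}. \tag{A.15}$$

**The displacement.** Let $\Pi$ project onto the first $d$ coordinates, and set $Z=\Pi\tilde Z/\cos\vartheta_0$. This vector is uniform on a ball of radius $1/\cos\vartheta_0\in[1,2]$, and

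$$Z-X=\Big(\frac{\cos\vartheta}{\cos\vartheta_0}-1\Big)X+\frac{\sin\vartheta}{\cos\vartheta_0}\,\Pi W.$$

Given $\tilde X$, the function $W\mapsto|A\Pi W|$ is $\|A\|$-Lipschitz and has mean at most $\|A\|_F/\sqrt d$. Except with probability $\frac13e^{-p}$, it is at most $(\|A\|_F+C\sqrt p\,\|A\|)/\sqrt d$. Combining this with (A.15), $|AX|\le\|A\|$ and $1/n\le2d/k$ proves the lemma. ∎
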